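# The Exact Law of the Quasi-Newton Adaptive Metric for Independent Gaussian and Related Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what the metric of the quasi-Newton adaptive filter (QNAF) estimates and how much it fluctuates. For independent Gaussian input vectors of length $N$, the metric recursion is exactly a Gibbs sampler. From any initial matrix, the metric converges in law to a multiple of the sample autocorrelation matrix of $2N-1$ inputs, and its relaxation time is of order $N^2$. The eigenvalue spread left after preconditioning tends to $17+12\sqrt2$ as $N\to\infty$, even for white inputs. With unit step size and Gaussian noise, the limiting filter error has a multivariate Student law. Without noise, and with the metric in steady state, we obtain the long-filter learning curve for every step size in $(0,2)$. Its asymptotic decay is fastest at step size $3/2$, where the rate is half the best rate of the ideal Newton metric. The exact laws extend to independent elliptical inputs with chi-square distributed power. For a fixed power distribution with at least three degrees of freedom, the spread grows like $N^2$.

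## 1. Introduction

An adaptive variable-metric projection algorithm moves the filter toward the hyperplane of zero instantaneous error, measuring distance by a matrix $G_k$ learned from the data. Yukawa and Yamada [1] placed the transform-domain, Newton-type, and proportionate filters in one such framework. Their convergence theorem assumes that the eigenvalues of $G_k$ are bounded away from zero and infinity, and that $G_k$ fluctuates little around a constant matrix. The later theory of Combettes and Vũ [2] uses a one-sided summability condition on the changes of the metric. However, neither theory tells us how much a given metric actually fluctuates.

This question is especially natural for one example in [1], the quasi-Newton adaptive filter (QNAF) of de Campos and Antoniou [3, 4], whose metric recursion has no forgetting factor or other parameter. Its stability and the positive definiteness of its matrix are studied in [3], and a data-selective variant with a modified estimator is given in [5]. In [1], the matrix is regarded as a good approximation of the input autocorrelation matrix. *How many samples does it effectively average, and how long does it remember them?* To our knowledge, its law has not been determined.

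The goal of this paper is to answer these questions for independent input vectors from a family that includes all nondegenerate zero-mean Gaussian laws. The answers in the Gaussian case are as follows. First, the steady-state metric is a Wishart matrix with exactly $2N-1$ degrees of freedom. Second, its relaxation time is of order $N^2$, so it has the accuracy of a short averaging window and the inertia of a long one. Third, for unit step size and Gaussian noise, the joint limit law of the metric and the filter is explicit. Fourth, for long noiseless filters with a steady-state metric, the loss in convergence speed has a closed form. We do not assume that the filter is independent of the metric, nor do we replace the metric by its mean.

Three ideas from other work are used. Sampling Wishart-type laws by redrawing Schur complements is known in Bayesian statistics [6]; our observation is that QNAF performs such a redrawing. The upper bound on the relaxation time adapts the duality argument of Kook and Vempala [7], who treat hit-and-run on convex bodies, to a Wishart target and rank-one directions. The description of a learning curve by a Volterra equation follows Paquette et al. [8].

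Section 2 reviews QNAF, and Section 3 rewrites it as a sampler. Section 4 states the theorems, Section 5 evaluates them numerically, and Section 6 concludes. The main proofs are in the appendices.

## 2. The Quasi-Newton Adaptive Filter: Replacement of a Rank-One Component

Throughout, $N\ge2$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_A^2:=x^TAx$. The ratio of the extreme eigenvalues of $A\succ0$ is $\kappa(A)$.

### 2.1. The Algorithm

Consider the linear model $d_k=u_k^Th^*+n_k$ with nonzero inputs $u_k\in\mathbb R^N$, and put $e_k(h):=u_k^Th-d_k$. We use the form of QNAF given in [1, (11) and (13)].

**Scheme 1** (QNAF). Given $h_0\in\mathbb R^N$, $G_0\succ0$, and $\lambda\in(0,2)$, let $\tau_k:=u_k^TG_k^{-1}u_k$ and

$$h_{k+1}:=h_k-\lambda\frac{e_k(h_k)}{\tau_k}G_k^{-1}u_k,\tag{1}$$

$$G_{k+1}^{-1}:=G_k^{-1}+\Big(\frac1{2\tau_k}-1\Big)\frac{G_k^{-1}u_ku_k^TG_k^{-1}}{\tau_k}.\tag{2}$$

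The original algorithm has $\lambda=1$. Our benchmark is the *ideal Newton filter*, which is (1) with $G_k$ fixed at $R:=E\{u_ku_k^T\}$.

### 2.2. Two Identities Valid for All Data

**Proposition 1.** *(a) We have*

$$G_{k+1}=\Big(G_k-\frac{u_ku_k^T}{\tau_k}\Big)+2u_ku_k^T\succ0.\tag{3}$$

*(b) If $\lambda=1$, then for every $\bar h\in\mathbb R^N$,*

$$\|h_{k+1}-\bar h\|_{G_{k+1}}^2=\|h_k-\bar h\|_{G_k}^2-\frac{(u_k^T(h_k-\bar h))^2}{\tau_k}+2e_k(\bar h)^2.\tag{4}$$

*Proof.* The equality in (3) is the Sherman–Morrison formula. By the Cauchy–Schwarz inequality, the matrix in parentheses is positive semidefinite, with kernel spanned by $G_k^{-1}u_k$. This vector is not orthogonal to $u_k$, so $G_{k+1}\succ0$. For (b), the same kernel contains $h_{k+1}-h_k$, and $u_k^T(h_{k+1}-\bar h)=-e_k(\bar h)$. □

Thus QNAF removes from its metric the largest possible multiple of $u_ku_k^T$ and then inserts $2u_ku_k^T$.

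## 3. The Metric Recursion as a Gibbs Sampler

### 3.1. The Input Model

**Assumption 1.** (a) For some $R\succ0$ and some positive integer $\nu$,

$$u_k=\sqrt{Nb_k/\nu}\;R^{1/2}\theta_k,\tag{5}$$

where $\theta_k$ is uniform on the unit sphere and $b_k\sim\chi^2_\nu$.

(b) The noise is $n_k\sim\mathcal N(0,\sigma^2)$ with $\sigma\ge0$. All the variables $\theta_k,b_k,n_k$ and $G_0$ are mutually independent, and $h_0$ is deterministic.

**Example 1.** For every $\nu$, the autocorrelation matrix of (5) is $R$. The choice $\nu=N$ gives exactly $u_k\sim\mathcal N(0,R)$. In general, the whitened power $u_k^TR^{-1}u_k$ has relative variance $2/\nu$. A fixed $\nu$ therefore describes power fluctuations that persist in long filters.

### 3.2. Normalized Form

Define

$$S_k:=\frac{\nu}{2N}R^{-1/2}G_kR^{-1/2},\qquad x_k:=R^{1/2}(h_k-h^*).$$

Then $\kappa(S_k)$ is the eigenvalue spread of the preconditioned matrix $G_k^{-1}R$, and $\|x_k\|^2$ is the excess mean squared error of $h_k$. For $S\succ0$ and a unit vector $\theta$, let

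$$a_\theta(S):=\frac1{\theta^TS^{-1}\theta},\qquad S^\theta:=S-a_\theta(S)\theta\theta^T.$$

With $a_k:=a_{\theta_k}(S_k)$ and $w_k:=a_kS_k^{-1}\theta_k$, Scheme 1 becomes

$$S_{k+1}=S_k+(b_k-a_k)\theta_k\theta_k^T,\tag{6}$$

$$x_{k+1}=x_k-\lambda w_k\Big(\theta_k^Tx_k-\sqrt{\nu/(Nb_k)}\,n_k\Big).\tag{7}$$

Set

$$L:=N-1+\nu.$$

Let $\pi$ be the Wishart law of $XX^T$, where $X$ is an $N\times L$ matrix of independent standard Gaussian entries. The following fact is classical [9]; its proof is recalled in Appendix A.

**Fact 1.** Let $S\sim\pi$.

(a) For each unit vector $\theta$, the variable $a_\theta(S)$ is $\chi^2_\nu$ and is independent of $S^\theta$. In particular, $E\{S^{-1}\}=I/(\nu-2)$ for $\nu\ge3$.

(b) If $y$ given $S$ is $\mathcal N(0,S^{-1})$, then $y$ has the law of $z/\sqrt b$, with independent $z\sim\mathcal N(0,I)$ and $b\sim\chi^2_\nu$.

By Fact 1(a), step (6) keeps $S_k^{\theta_k}$ and redraws the remaining coordinate from its conditional law under $\pi$. The input supplies both the direction and the new value.

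## 4. A Stochastic Analysis

Assumption 1 is in force throughout this section. We say that the metric is *in steady state* if $S_0\sim\pi$.

### 4.1. Size and Duration of the Metric Fluctuations

**Theorem 1.**

*(a) Exact law. The Markov chain $(S_k)$ is reversible with respect to $\pi$. From every $G_0\succ0$, the law of $G_k$ converges in total variation to that of*

$$\frac{2N}{\nu}\sum_{i=1}^{L}y_iy_i^T,\qquad y_i\sim\mathcal N(0,R)\ \text{independent}.\tag{8}$$

*For Gaussian inputs, this is $2\sum_{i=1}^{2N-1}y_iy_i^T$.*

*(b) Residual spread. Let $S\sim\pi$ and $N\to\infty$. If $\nu=N$, then $\kappa(S)\to17+12\sqrt2$ in probability. If $\nu\ge3$ is fixed, then both $\kappa(S)/N^2$ and $N^2/\kappa(S)$ are bounded in probability.*

*(c) Excursions. For every $N$, $\nu$, and $G_0$, we have $\limsup_k\kappa(G_k)=\infty$ almost surely.*

The proof is in Appendix B.

Let $P$ be the transition operator of (6) on $L^2(\pi)$, and let $\mathcal E(f):=\langle f,(I-P)f\rangle_{L^2(\pi)}$. The *relaxation time* $T$ is the smallest constant such that

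$$\operatorname{Var}_\pi f\le T\,\mathcal E(f)\quad\text{for all }f\in L^2(\pi).$$

The operator $P$ is positive semidefinite (Appendix B). Hence, in steady state, the supremum of the correlation between a function of $G_0$ and a function of $G_k$ is $(1-1/T)^k$.

**Theorem 2.** *Let*

$$T_*:=\frac{N(N+2)(N-1+\nu)}{2\nu}.$$

*Then $T\ge T_*$. There is an absolute constant $C$ such that $T\le CT_*$ for all $N\ge2$ and $\nu\ge5$. For Gaussian inputs, $T_*=(N+2)(2N-1)/2$.*

The proof is in Appendix C.

### 4.2. Effects on the Filter

**Theorem 3.** *Let $\lambda=1$.*

*(a) Convergence. If $\sigma=0$, then from every $(G_0,h_0)$, almost surely $h_k\to h^*$ exponentially fast.*

*(b) Joint limit law. If $\sigma>0$, then from every $(G_0,h_0)$, the law of $(G_k,h_k)$ converges in total variation. In the limit, $G$ has law (8) and*

$$h\mid G\ \sim\ \mathcal N(h^*,\,2\sigma^2G^{-1}).\tag{9}$$

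*Thus $h$ is multivariate Student with $\nu$ degrees of freedom, center $h^*$, and scale matrix $\sigma^2R^{-1}/N$. For $\nu\ge3$, almost surely*

$$\lim_{K\to\infty}\frac1K\sum_{k<K}\|x_k\|^2=\frac{\nu}{\nu-2}\,\sigma^2.\tag{10}$$

*(c) A limit on the speed. If $\sigma=0$ and the metric is in steady state, then*

$$E\|x_k\|^2\ge\frac{\|x_0\|^2}{10}\qquad\text{for all }k\le\frac{N(N-1+\nu)}{4\nu}.\tag{11}$$

The proof is in Appendix D.

For general step sizes, we use the Marchenko–Pastur law

$$\mu(ds):=\frac{\sqrt{(s_+-s)(s-s_-)}}{2\pi s}\,ds\quad\text{on }[s_-,s_+],\qquad s_\pm:=3\pm2\sqrt2,$$

and the functions

$$F(t):=\int e^{-2\lambda t/s}\mu(ds),\qquad \Lambda(t):=\lambda^2\int s^{-2}e^{-2\lambda t/s}\mu(ds).$$

**Theorem 4.** *Let $\nu=N$, $\sigma=0$, and $\|x_0\|=1$, and let the metric be in steady state. Fix $\lambda\in(0,2)$.*

*(a) Learning curve. For each $t\ge0$, $\|x_{\lfloor tN\rfloor}\|^2\to J(t)$ in probability as $N\to\infty$, where $J$ is the unique continuous solution of*

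$$J(t)=F(t)+\int_0^t\Lambda(t-r)J(r)\,dr.\tag{12}$$

*(b) Decay rate. The limit $\rho(\lambda):=-\lim_{t\to\infty}t^{-1}\log J(t)$ exists, and*

$$\rho(\lambda)=\begin{cases}2(3-2\sqrt2)\lambda,&0<\lambda\le\sqrt2,\\[2pt]2(\lambda-1)(2-\lambda),&\sqrt2\le\lambda<2.\end{cases}\tag{13}$$

*Its unique maximum is $\rho(3/2)=1/2$.*

The proof is in Appendix E.

**Remark 1** (On Assumption 1). Independence of the input vectors excludes a tapped delay line, which is the model simulated in [1]. Proposition 1 holds for that model, but we do not claim Theorems 1–4 for it.

**Remark 2** (On Theorems 1 and 2). (a) The residual spread does not depend on $R$. For long filters with Gaussian inputs, QNAF turns any input spread into approximately 34, even if the input was already white.

(b) By Theorem 1(c), the eigenvalue bounds of [1, Assumption 2(a)] fail almost surely for these inputs, however the matrices $G_k$ are rescaled. Theorem 3(a) proves convergence nevertheless.

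(c) A sliding window of $2N-1$ Gaussian inputs has the same law as the QNAF metric, up to scale. That window is completely renewed in $2N-1$ steps, whereas the QNAF metric needs order $N^2$ steps to decorrelate.

**Remark 3** (On Theorems 3 and 4). The ideal Newton filter obeys (7) with $w_k=\theta_k$. Hence, for $\nu\ge3$,

$$E\|x_{k+1}\|^2=\Big(1-\frac{\lambda(2-\lambda)}N\Big)E\|x_k\|^2+\frac{\lambda^2\sigma^2\nu}{N(\nu-2)}.$$

(a) At $\lambda=1$, its steady-state error equals (10). The metric fluctuations therefore add no misadjustment at unit step size.

(b) They do reduce speed. Without noise, the ideal filter with $\lambda=1$ gains 10 dB in about $2.3N$ steps. For fixed $\nu$, (11) shows that QNAF with a steady-state metric needs at least order $N^2$ steps.

(c) The ideal counterpart of (13) is $\lambda(2-\lambda)$, with maximum 1. In (13), the limit $N\to\infty$ is taken before $t\to\infty$. The step size $3/2$ optimizes the tail of the learning curve, not its initial slope.

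## 5. Numerical Examples

The numbers below are evaluations of the preceding formulas, not simulations.

### 5.1. Effective Sample Size and Memory

The last three columns refer to $\lambda=1$. The step counts concern the mean error in the noiseless case, with the QNAF metric in steady state.

| $N$ | $\nu$ | Samples $L$ | $T_*$ | Misadjustment | Steps for 10 dB, QNAF | Steps for 10 dB, ideal |
|---|---|---|---|---|---|---|
| 256 | 256 | 511 | 65,919 | 1.008 | at least 127 | 589 |
| 256 | 8 | 263 | 1,085,664 | 1.333 | at least 2,104 | 589 |
| 1024 | 8 | 1,031 | 67,699,584 | 1.333 | at least 32,992 | 2,357 |

Power fluctuations make the metric both less accurate and slower to change. In the Gaussian row, bound (11) is too weak to show a loss of speed, and Theorem 4 is the appropriate tool.

### 5.2. Decay Rates for Gaussian Inputs

| $\lambda$ | 0.04 | 0.5 | 1 | 1.5 | 1.8 |
|---|---|---|---|---|---|
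| QNAF, $\rho(\lambda)$ | 0.0137 | 0.172 | 0.343 | 0.500 | 0.320 |
| Ideal, $\lambda(2-\lambda)$ | 0.0784 | 0.750 | 1.000 | 0.750 | 0.360 |

A small step size does not remove the loss. As $\lambda\to0$, the ratio of the two rates tends to $3+2\sqrt2\approx5.83$.

## 6. Conclusion

For the independent inputs of Assumption 1, the QNAF metric is a Gibbs sampler for a Wishart law. This identifies its effective sample size exactly and, for $\nu\ge5$, its relaxation time up to an absolute constant. Its fluctuations do not vanish as adaptation proceeds. At unit step size they leave convergence and misadjustment intact, but they can slow the filter considerably. Finding the corresponding law for a tapped delay line remains open.

## Appendices

### A. Standard Facts

*Proof of Fact 1.* On the positive definite cone, $\pi$ has density proportional to

$$(\det S)^{\nu/2-1}e^{-\operatorname{tr}S/2}.\tag{A.1}$$

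By orthogonal invariance, take $\theta$ to be the first coordinate vector, and write

$$S=\begin{pmatrix}a+c^TD^{-1}c&c^T\\c&D\end{pmatrix},\qquad a>0,\quad c\in\mathbb R^{N-1},\quad D\succ0.\tag{A.2}$$

Here $a=a_\theta(S)$, and $S^\theta$ is a function of $(c,D)$. The Jacobian is one and $\det S=a\det D$. Thus (A.1) factors into $a^{\nu/2-1}e^{-a/2}$ and a function of $(c,D)$, which proves (a). In (b), $\theta^Ty$ given $S$ is $\mathcal N(0,1/a_\theta(S))$. So $y$ and $z/\sqrt b$ have the same one-dimensional projections in law, and hence the same law. □

**Fact 2** ([10, 11]). Let $S\sim\pi$. Then $E\|S\|\le(\sqrt L+\sqrt N)^2+1\le5L$. If $N\to\infty$ and $L/N\to2$, the empirical spectral distribution of $S/N$ converges to $\mu$, and its extreme eigenvalues converge to $s_\pm$, in probability.

Moreover, $\int s^{-1}\mu(ds)=1$. On $[s_+,\infty)$, the function $g(\zeta):=\int(\zeta-s)^{-1}\mu(ds)$ decreases continuously from $\sqrt2-1$ to $0$ and satisfies

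$$\zeta=\frac1{g(\zeta)}+\frac2{1-g(\zeta)}.\tag{A.3}$$

**Fact 3** ([12, Chapter 17]). Suppose that a Markov chain converges in total variation to the same invariant probability law from every initial state. Then, from every initial state, the time average of any function integrable under that law converges almost surely to its mean.

The Poincaré constant of a probability law on a Euclidean space is the least $c_P$ such that $\operatorname{Var}f\le c_PE\|\nabla f\|^2$ for all smooth $f$.

**Fact 4** (E. Milman [13]). There is an absolute constant $C_0$ such that every log-concave probability density satisfies

$$c_P\le C_0\sup\{\operatorname{Var}f:\ f\text{ is 1-Lipschitz}\}.$$

### B. Proof of Theorem 1

*Proof of (a).* Let $P_\theta$ be the transition operator of (6) given $\theta_k=\theta$. By Fact 1(a), $P_\theta f=E_\pi\{f\mid S^\theta\}$, so $P_\theta$ is an orthogonal projection in $L^2(\pi)$. Writing $d\theta$ for uniform probability on the sphere, we obtain

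$$P=\int P_\theta\,d\theta,\qquad \mathcal E(f)=\int E_\pi\operatorname{Var}(f\mid S^\theta)\,d\theta.\tag{B.1}$$

Thus $P$ is a self-adjoint positive semidefinite contraction, and the chain is reversible.

Suppose $Pf=f$. By (B.1), $P_\theta f=f$ for almost every $\theta$. For these $\theta$, the distributional derivative of the locally integrable function $f$ in direction $\theta\theta^T$ vanishes on the cone. These directions span the symmetric matrices, because a nonzero quadratic form vanishes only on a null subset of the sphere. The cone is connected, so $f$ is constant.

The spectral theorem now gives $P^kf\to E_\pi f$ in $L^2(\pi)$, and by approximation the same holds in $L^1(\pi)$. By reversibility, every absolutely continuous initial law therefore converges to $\pi$ in total variation.

Now fix $S_0\succ0$ and let $p:=N(N+1)/2$. Almost surely, the matrices $\theta_j\theta_j^T$, $0\le j<p$, form a basis of the symmetric matrices. Condition on these directions. The coordinates of $S_p-S_0$ in this basis are $b_j-a_j$, where $a_j$ is a smooth function of $b_0,\dots,b_{j-1}$. The map from $(b_j)$ to these coordinates is injective and triangular, with Jacobian one. Hence $S_p$ has a density, and the preceding paragraph applies. Undoing the normalization gives (8). □

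*Proof of (b).* For $\nu=N$, Fact 2 gives $\kappa(S)\to s_+/s_-=17+12\sqrt2$.

Let $\nu\ge3$ be fixed. Since $\|S\|\ge S_{11}\sim\chi_L^2$ and $E\|S\|\le5L$, the norm $\|S\|$ is of exact order $N$ in probability. Also,

$$E\|S^{-1}\|\le E\operatorname{tr}S^{-1}=\frac N{\nu-2}.$$

For the reverse bound, use (A.2) with $\theta$ the first coordinate vector:

$$\|S^{-1}\|\ge\frac{\|S^{-1}\theta\|^2}{\theta^TS^{-1}\theta}=\frac{1+\|D^{-1}c\|^2}{a}.$$

The representation $S=XX^T$ shows that $D^{-1}c$ given $D$ is $\mathcal N(0,D^{-1})$. By Fact 1(b) in dimension $N-1$, $\|D^{-1}c\|^2$ is distributed as a ratio of independent $\chi^2_{N-1}$ and $\chi^2_{\nu+1}$ variables. Since $a\sim\chi^2_\nu$, the norm $\|S^{-1}\|$ is also of exact order $N$ in probability. □

*Proof of (c).* Each set $\{\kappa(S)>r\}$ has positive $\pi$-measure, so by Fact 3 it is visited infinitely often almost surely. Finally, $\kappa(G_k)\ge\kappa(S_k)/\kappa(R)$. □

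### C. Proof of Theorem 2

Equip the symmetric matrices with the Frobenius inner product, and put $m:=N(N+2)/2$, so that $T_*=mL/\nu$. For symmetric $B$,

$$\int(\theta^TB\theta)\,\theta\theta^T\,d\theta=\frac{2B+(\operatorname{tr}B)I}{2m}.\tag{C.1}$$

*Proof of the lower bound.* Take $f(S)=\operatorname{tr}(BS)$ with $B\ne0$ and $\operatorname{tr}B=0$. Then $\operatorname{Var}_\pi f=2L\|B\|_F^2$. By (B.1) and (C.1),

$$\mathcal E(f)=2\nu\int(\theta^TB\theta)^2d\theta=\frac{2\nu}{m}\|B\|_F^2.$$

The ratio is $T_*$. □

From now on, $\nu\ge5$. The density (A.1) is then log-concave. If $f$ is 1-Lipschitz, the gradient of $X\mapsto f(XX^T)$ has norm at most $2\|X\|$. The Gaussian Poincaré inequality and Fact 2 give $\operatorname{Var}_\pi f\le20L$. By Fact 4, the Poincaré constant of $\pi$ satisfies

$$c_P\le20C_0L.\tag{C.2}$$

**Lemma C.1.** *For each polynomial $f$ with $\operatorname{Var}_\pi f=1$, there is a smooth bounded field $V$ of symmetric matrices, with bounded Jacobian $\nabla V$, such that*

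$$E_\pi\langle\nabla f,V\rangle\ge\tfrac12,\qquad E_\pi\|V\|_F^2\le c_P+1,\qquad E_\pi\|\nabla V\|_F^2\le1.$$

*Proof.* Let $Z$ be a standard Gaussian element of the space of symmetric matrices, independent of $S\sim\pi$. For $0<\varepsilon<1$, the law $\pi_\varepsilon$ of $S+\sqrt\varepsilon Z$ has a smooth positive log-concave density $e^{-U}$. Its Poincaré constant is at most $c_P+\varepsilon$. Put $\mathcal L:=\Delta-\langle\nabla U,\nabla\rangle$.

The functions $\mathcal L\phi$, $\phi\in C_c^\infty$, are dense among the mean-zero functions in $L^2(\pi_\varepsilon)$; we recall the standard argument [14]. A function $q$ orthogonal to all of them is smooth by elliptic regularity, and $\mathcal Lq=0$. Hence

$$\int\|\nabla(\eta q)\|_F^2\,d\pi_\varepsilon=\int q^2\|\nabla\eta\|_F^2\,d\pi_\varepsilon\qquad(\eta\in C_c^\infty).$$

Expanding cutoffs $\eta$ show that $q$ is constant.

We can therefore choose $\phi\in C_c^\infty$ with

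$$\int(\mathcal L\phi)^2d\pi_\varepsilon=1,\qquad \int\langle\nabla f,\nabla\phi\rangle\,d\pi_\varepsilon=-\int f\mathcal L\phi\,d\pi_\varepsilon\ge(\operatorname{Var}_{\pi_\varepsilon}f)^{1/2}-\varepsilon.$$

Bochner's identity and the convexity of $U$ give

$$1=\int\big(\|\nabla^2\phi\|_F^2+\nabla^2U(\nabla\phi,\nabla\phi)\big)d\pi_\varepsilon\ge\int\|\nabla^2\phi\|_F^2\,d\pi_\varepsilon.$$

Moreover, $\int\|\nabla\phi\|_F^2d\pi_\varepsilon=-\int\phi\mathcal L\phi\,d\pi_\varepsilon\le(\operatorname{Var}_{\pi_\varepsilon}\phi)^{1/2}$. By the Poincaré inequality, this integral is at most $c_P+1$.

Set $V(S):=E_Z\nabla\phi(S+\sqrt\varepsilon Z)$. Jensen's inequality gives the two upper bounds. Finally, $E_\pi\langle\nabla f,V\rangle$ differs from $\int\langle\nabla f,\nabla\phi\rangle d\pi_\varepsilon$ by at most

$$\sqrt{c_P+1}\,\big(E\|\nabla f(S+\sqrt\varepsilon Z)-\nabla f(S)\|_F^2\big)^{1/2}.$$

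As $\varepsilon\to0$, this tends to zero and $\operatorname{Var}_{\pi_\varepsilon}f\to1$. A sufficiently small $\varepsilon$ completes the proof. □

**Lemma C.2.** *Let $a\sim\chi_\nu^2$ with $\nu\ge5$. If $q$ is a polynomial and $v$ is smooth and bounded with bounded derivative, then*

$$\big(E\{q'(a)v(a)\}\big)^2\le\operatorname{Var}q(a)\,\Big(49E\,v'(a)^2+\frac{15}\nu E\,v(a)^2\Big).$$

*Proof.* Put $\beta:=\nu/2-1>1$ and $\ell(a):=1/2-\beta/a$. Integration by parts gives $E\psi'=E\{\ell\psi\}$ for each of $\psi=(q-Eq)v$, $\psi=\ell v^2$, and $\psi=v^2/a$. The integrals are finite and the boundary terms vanish because $\beta>1$. These three choices yield

$$E\{q'v\}=E\{(q-Eq)(\ell v-v')\},$$

$$E(\ell v-v')^2=Ev'^2+\beta E(v/a)^2,$$

$$(\beta-1)E(v/a)^2=E\{(v/a)(v/2-2v')\}.$$

The last identity implies $E(v/a)^2\le(\tfrac12Ev^2+8Ev'^2)/(\beta-1)^2$. Insert this in the second identity, use $\beta/(\beta-1)^2\le30/\nu\le6$, and apply the Cauchy–Schwarz inequality to the first. □

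*Proof of the upper bound.* Let $f$ and $V$ be as in Lemma C.1. Define

$$\mathcal A(B):=m\Big(B-\frac{\operatorname{tr}B}{N+2}I\Big),\qquad v_\theta:=\theta^T\mathcal A(V)\theta.$$

The self-adjoint map $\mathcal A$ has eigenvalues $m$ and $N$, so its norm is $m$. By (C.1),

$$V=\int v_\theta\,\theta\theta^T d\theta,\qquad\int v_\theta^2\,d\theta=\langle\mathcal A(V),V\rangle\le m\|V\|_F^2.\tag{C.3}$$

Let $\partial_\theta$ denote differentiation with respect to $S$ in direction $\theta\theta^T$. Then $\partial_\theta v_\theta=\langle\mathcal B,\theta^{\otimes4}\rangle$ for a four-index tensor $\mathcal B$, independent of $\theta$, with $\|\mathcal B\|_F\le m\|\nabla V\|_F$.

The eighth moment of $\theta$ is the sum over the 105 pairings of eight indices, divided by $N(N+2)(N+4)(N+6)$. In a pairing of two copies of $\mathcal B$, each copy is traced at most twice, and each trace increases the Frobenius norm by a factor of at most $\sqrt N$. Each pairing thus contributes at most $N^2\|\mathcal B\|_F^2$. Consequently,

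$$\int(\partial_\theta v_\theta)^2d\theta\le53m\|\nabla V\|_F^2.\tag{C.4}$$

Apply Lemma C.2 conditionally on $S^\theta$, and then the Cauchy–Schwarz inequality. By (B.1), (C.3), and (C.4),

$$\frac14\le\Big(\int E_\pi\{v_\theta\,\partial_\theta f\}\,d\theta\Big)^2\le\mathcal E(f)\,m\Big(49\cdot53+\frac{15(c_P+1)}\nu\Big).$$

Since $L\ge\nu$, (C.2) gives $1\le CT_*\mathcal E(f)$ with an absolute constant $C$. Polynomials are dense in $L^2(\pi)$ because $\pi$ has an exponential moment. Hence $T\le CT_*$. □

### D. Proof of Theorem 3

Put $M_k:=I-w_k\theta_k^T$. Using $\theta_k^Tw_k=1$, (6), and the Sherman–Morrison formula, we obtain

$$M_k^TS_{k+1}M_k=S_k-a_k\theta_k\theta_k^T,\tag{D.1}$$

$$S_{k+1}^{-1}=M_kS_k^{-1}M_k^T+w_kw_k^T/b_k.\tag{D.2}$$

By (D.1), $\Gamma_k:=S_{k+1}^{1/2}M_kS_k^{-1/2}$ has norm at most one. Let $\Psi_k:=\Gamma_{k-1}\cdots\Gamma_0$.

*Proof of (a).* We first show that $\|\Psi_N\|<1$ almost surely. If $\Psi_N$ preserves the norm of $S_0^{1/2}y$, then (D.1) gives successively $\theta_j^Ty=0$ and $M_jy=y$ for $j=0,\dots,N-1$. These directions almost surely span $\mathbb R^N$, so $y=0$.

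The states $S_{jN}$, each taken together with the next $N$ inputs, form a Markov chain to which Fact 3 applies by Theorem 1(a). The bounded function

$$\max\{-1,\ \log\|\Gamma_{jN+N-1}\cdots\Gamma_{jN}\|\}$$

has negative stationary mean. Hence $\|\Psi_k\|\to0$ exponentially fast almost surely.

By Fact 1(a), $\log(1+\operatorname{tr}S^{-1})$ is $\pi$-integrable. Fact 3 then gives $\log(1+\|S_k^{-1}\|)=o(k)$ almost surely. The claim follows from $x_k=S_k^{-1/2}\Psi_kS_0^{1/2}x_0$. □

*Proof of (b).* Put $\varsigma^2:=\sigma^2\nu/N$. Given all inputs, $x_k$ is Gaussian. By (7), its conditional covariance satisfies $\Sigma_0=0$ and

$$\Sigma_{k+1}=M_k\Sigma_kM_k^T+\varsigma^2w_kw_k^T/b_k.$$

By (D.2), $\varsigma^2S_k^{-1}$ satisfies the same recursion. Subtracting the two recursions shows that, given the inputs,

$$S_k^{1/2}x_k\sim\mathcal N\big(\Psi_kS_0^{1/2}x_0,\ \varsigma^2(I-\Psi_k\Psi_k^T)\big).$$

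This conditional law tends almost surely to $\mathcal N(0,\varsigma^2I)$ in total variation. By bounded convergence and Theorem 1(a), the law of $(S_k,S_k^{1/2}x_k)$ tends to $\pi\otimes\mathcal N(0,\varsigma^2I)$ in total variation. This is (9), and Fact 1(b) gives the Student law.

For $\nu\ge3$, the mean of $\|x\|^2$ under the limit law is $\varsigma^2N/(\nu-2)$. Fact 3, applied to $(S_k,x_k)$, proves (10). □

*Proof of (c).* By linearity, assume $\|x_0\|=1$. Summing (4) with $\bar h=h_0$ gives

$$E\|h_k-h_0\|_{G_k}^2\le2\sum_{j<k}E\,e_j(h_0)^2=2k.$$

For $k$ as in (11), this means $E\|x_k-x_0\|_{S_k}^2\le k\nu/N\le L/4$. Since $S_k\sim\pi$, we also have

$$E\|x_0\|_{S_k}^2=L,\qquad E\|S_kx_0\|^2=L(L+N+1)\le\tfrac52L^2.$$

Two applications of the Cauchy–Schwarz inequality give

$$\frac L2=L-\sqrt L\sqrt{L/4}\le E\{x_0^TS_kx_k\}\le\Big(\tfrac52L^2\,E\|x_k\|^2\Big)^{1/2},$$

which proves (11). □

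### E. Proof of Theorem 4

The Neumann series shows that (12) has a unique continuous solution and that $J\ge F>0$.

*Proof of (a).* Fix $t$. Constants below may depend on $t$ and $\lambda$, but not on $N$. Put

$$z_k:=\sqrt{b_k}\,\theta_k\sim\mathcal N(0,I),\qquad Q_k:=S_k^{-1},\qquad c_k:=a_k/b_k,\qquad\varepsilon:=N^{-1/4}.$$

Then

$$x_{k+1}=x_k-\lambda c_kQ_kz_kz_k^Tx_k,\qquad S_k-S_0=\sum_{j<k}(1-c_j)z_jz_j^T.\tag{E.1}$$

*Step 1: the metric is nearly constant.* With probability tending to one, the spectrum of $S_0/N$ lies in $[1/10,10]$ and $\|\sum_{j\le tN}z_jz_j^T\|=O(N)$. In steady state, each $a_k$ and each $b_k$ is $\chi_N^2$. Each therefore differs from $N$ by more than $\varepsilon N$ with probability at most $2e^{-\sqrt N/8}$. A union bound and (E.1) give a constant $C_1$ such that, with probability tending to one,

$$|c_k-1|\le C_1\varepsilon,\qquad\|Q_k-Q_0\|\le C_1\varepsilon/N\qquad(k\le tN).\tag{E.2}$$

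In the recursion for $x_k$ only, replace $c_k$ by 1 whenever the first bound fails, and $Q_k$ by $Q_0$ whenever the second fails. This changes the trajectory with probability tending to zero, so it suffices to treat the modified recursion. We keep the same notation.

Condition on an $S_0$ with spectrum in the stated range. Now (E.2) holds surely and $\|Q_k\|=O(1/N)$. The pair $(Q_k,x_k)$ is measurable with respect to $\mathcal F_k:=\sigma(S_0,z_0,\dots,z_{k-1})$, and $z_k$ is independent of $\mathcal F_k$.

*Step 2: quadratic forms.* Let $W$ be a symmetric matrix depending only on $S_0$, with $\|W\|\le1$. The increment $\Delta_k(W):=x_{k+1}^TWx_{k+1}-x_k^TWx_k$ equals

$$-2\lambda c_k(x_k^TWQ_kz_k)(z_k^Tx_k)+\lambda^2c_k^2(z_k^TQ_kWQ_kz_k)(z_k^Tx_k)^2.$$

For any fixed $p$, the conditional $L^p$ norms of $z_k^Tx_k$, $x_k^TWQ_kz_k$, and $z_k^TQ_kWQ_kz_k$ are $O(\|x_k\|)$, $O(\|x_k\|/N)$, and $O(1/N)$, respectively. Use (E.2) and the Gaussian identity $E\{(z^TAz)(z^Tx)^2\}=\|x\|^2\operatorname{tr}A+2x^TAx$. This gives

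$$E\{\Delta_k(W)\mid\mathcal F_k\}=-2\lambda x_k^TWQ_0x_k+\lambda^2\operatorname{tr}(Q_0^2W)\|x_k\|^2+O(\varepsilon/N)\|x_k\|^2,\tag{E.3}$$

$$E\{\Delta_k(W)^2\mid\mathcal F_k\}=O(N^{-2})\|x_k\|^4.\tag{E.4}$$

With $W=I$, these imply $E\{\|x_{k+1}\|^4\mid\mathcal F_k\}\le(1+O(1/N))\|x_k\|^4$. The fourth moments are therefore uniformly bounded for $k\le tN$.

For $K\le tN$, let $W_j:=(I-2\lambda Q_0)^{K-j}$, which has norm at most one for large $N$. We have

$$x_{j+1}^TW_{j+1}x_{j+1}-x_j^TW_jx_j=\Delta_j(W_{j+1})+2\lambda x_j^TW_{j+1}Q_0x_j.$$

Summing and using (E.3), we obtain

$$\|x_K\|^2=x_0^TW_0x_0+\lambda^2\sum_{j<K}\operatorname{tr}(Q_0^2W_{j+1})\|x_j\|^2+r_K.\tag{E.5}$$

The remainder consists of the error terms in (E.3) and a martingale whose variance is $O(1/N)$ by (E.4). Thus $E\{|r_K|\mid S_0\}=O(\varepsilon)$, uniformly in $K$.

*Step 3: passage to the limit.* The empirical spectral distribution of $S_0/N$ tends to $\mu$ in probability. So does its spectral measure at $x_0$. Indeed, by orthogonal invariance, the weights of that measure are the squared coordinates of a uniform unit vector independent of the eigenvalues.

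The functions $e^{-2\lambda r/s}$ and $s^{-2}e^{-2\lambda r/s}$, $0\le r\le t$, are uniformly bounded and equicontinuous in $s\in[1/10,10]$. Hence, in probability and uniformly in $j<K\le tN$,

$$x_0^TW_0x_0-F(K/N)\to0,\qquad N\lambda^2\operatorname{tr}(Q_0^2W_{j+1})-\Lambda((K-j)/N)\to0.$$

Subtract the Riemann-sum form of (12) from (E.5). The quantities $\delta_K:=E\{|\|x_K\|^2-J(K/N)|\mid S_0\}$ then satisfy

$$\delta_K\le\xi_N+O(1/N)\sum_{j<K}\delta_j,$$

where $\xi_N$ depends only on $S_0$ and tends to zero in probability. The discrete Gronwall inequality and Markov's inequality complete the proof. □

*Proof of (b).* Let $\rho_0:=2\lambda/s_+=2(3-2\sqrt2)\lambda$. Since $s_+$ is the upper endpoint of the support of $\mu$,

$$F(t)\le e^{-\rho_0t},\qquad t^{-1}\log F(t)\to-\rho_0.$$

For $0<\alpha\le\rho_0$, partial fractions and Fact 2 give

$$H(\alpha):=\int_0^\infty e^{\alpha t}\Lambda(t)\,dt=\int\frac{\lambda^2\,\mu(ds)}{s(2\lambda-\alpha s)}=\frac\lambda2\Big(1+g\Big(\frac{2\lambda}\alpha\Big)\Big).$$

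This function increases strictly from $\lambda/2$ to $\lambda/\sqrt2$.

Suppose $\lambda\le\sqrt2$. Then $H(\alpha)<1$ for every $\alpha<\rho_0$. Multiplying (12) by $e^{\alpha t}$ and taking suprema over bounded intervals gives $e^{\alpha t}J(t)\le1/(1-H(\alpha))$. Together with $J\ge F$, this proves $\rho(\lambda)=\rho_0$.

Suppose $\sqrt2<\lambda<2$. There is a unique $\alpha\in(0,\rho_0)$ with $H(\alpha)=1$. After multiplication by $e^{\alpha t}$, (12) is a renewal equation. Its kernel is a probability density with finite mean, and its forcing term is positive, decreasing, and integrable. By the key renewal theorem [15], $e^{\alpha t}J(t)$ has a finite positive limit, so $\rho(\lambda)=\alpha$.

The equation $H(\alpha)=1$ says that $g(2\lambda/\alpha)=(2-\lambda)/\lambda$. By (A.3),

$$\frac{2\lambda}\alpha=\frac\lambda{2-\lambda}+\frac\lambda{\lambda-1}=\frac{\lambda}{(2-\lambda)(\lambda-1)}.$$

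This proves (13). The first branch is at most $6\sqrt2-8<1/2$, and the second attains its maximum $1/2$ only at $\lambda=3/2$. □
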